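\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title[Oscillating inertia in forward-reflected-backward splitting]{Oscillating Inertia in Self-Adaptive Forward-Reflected-Anchored-Backward Splitting: Divergence Examples and a Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Forward-reflected-backward method; inertial method; Halpern's iteration; monotone inclusion; strong convergence; counterexample}
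\subjclass[2020]{47H05, 47J25, 65K15}

\begin{abstract}
Izuchukwu, Reich, Shehu and Taiwo proved that their self-adaptive inertial forward-reflected-anchored-backward method converges strongly when the inertial parameters $\vt_n$ are nondecreasing. We study how far this hypothesis can be weakened within their parameter range. It cannot be removed: every nonconstant periodic inertial sequence causes exponential divergence on some linear problem in the plane. The critical size of an alternating perturbation is of order $\sqrt{\sigma_n}$, where $\sigma_n$ is the anchoring coefficient. Namely, the method converges strongly if $|\vt_{n+1}-\vt_n|$ is at most a small multiple of $\sqrt{\sigma_n}$ or is square summable. For every nonincreasing anchoring sequence, alternation by a large multiple of $\sqrt{\sigma_n}$ produces unbounded iterates on some infinite dimensional problem, although the anchor is a solution. In contrast, if the set-valued operator is a convex subdifferential, then every inertial sequence in the range gives strong convergence.
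\end{abstract}

\maketitle

\section{Introduction}\label{Se1}
\noindent Given a maximal monotone operator $S:\HH\to2^{\HH}$ and a monotone $\mathsf L$-Lipschitz operator $T:\HH\to\HH$ on a real Hilbert space, consider the problem
\begin{equation}\label{MIP}
\mbox{find } w\in\HH \mbox{ such that } 0\in(S+T)w .
\end{equation}
Write $J^S_\delta=(I_\HH+\delta S)^{-1}$. The forward-backward method may fail for \eqref{MIP} when $T$ is not cocoercive. Tseng's method \cite{Tseng} repairs this at the cost of a second evaluation of $T$. The forward-reflected-backward method of Malitsky and Tam \cite{MT},
\begin{equation}\label{FRB}
w_{n+1}=J^S_\delta(w_n-2\delta Tw_n+\delta Tw_{n-1}),
\end{equation}
needs one new value of $T$ per step and converges weakly for $\delta\mathsf L<\frac12$ whenever a solution exists. Shehu \cite{Shehu} recently showed, with a pair of plane rotations, that the constant $\frac12$ is optimal.

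\medskip\noindent Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} obtained strong convergence by adding a Halpern anchor $\hat v$ \cite{Halpern}. With variable inertia and self-adaptive step sizes $\delta_n$, their method \cite[Algorithm 4.5]{IRST} reads
\begin{equation}\label{IFRAB}
\begin{split}
w_{n+1}=J^S_{\delta_n}\big(&\sigma_n\hat v+(1-\sigma_n)(w_n+\vt_n(w_n-w_{n-1}))\\
&-\delta_nTw_n-\delta_{n-1}(1-\sigma_n)(Tw_n-Tw_{n-1})\big).
\end{split}
\end{equation}
By \cite[Theorem 4.6]{IRST}, the iterates converge to the solution nearest to $\hat v$ if $\sigma_n\to0$, $\sum\sigma_n=\infty$, and $\{\vt_n\}$ is suitably small and \emph{nondecreasing}. In \cite[Remark 4.4]{IRST} the authors point out that $\vt_n$ is tied neither to the iterates nor to $\sigma_n$, and they single out its monotonicity as the remaining restriction.

\medskip\noindent This restriction goes back to the inertial proximal method of Alvarez and Attouch \cite{AA}, and for several methods it has been relaxed. Attouch and Cabot \cite{AC} allow nonmonotone sequences in the cocoercive forward-backward method. For proximal and averaged iterations, inertia may be switched on at every second step \cite{MP,IH}. Maul\'en, Rold\'an and Vega \cite{MRV} allow decreasing sequences in a framework that includes Tseng's method. For \eqref{FRB}, constant inertia is treated in \cite[Section 4]{MT}, and Rold\'an and Vega \cite{RV} treat variable inertial parameters under monotonicity and convergence assumptions. We know of no earlier result that decides whether \eqref{FRB} or \eqref{IFRAB} needs any regularity of a small inertial sequence.

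\medskip\noindent\textbf{Our Contributions.} The following results hold under Assumption \ref{AS2}, which covers the whole parameter range of \cite[Theorem 4.6]{IRST}.
\begin{itemize}
\item Every nonconstant periodic sequence $\{\vt_n\}$, however small, makes \eqref{IFRAB} diverge exponentially on some linear problem in $\mathbb R^2$ (Theorem \ref{PER}). This also happens with a constant step size, arbitrarily small $\delta\mathsf L$ and no anchor. In particular, alternated inertia fails for \eqref{FRB}.
\item Our main result (Theorem \ref{MAIN}) constructs an infinite dimensional problem with unbounded iterates whenever the second differences of $\{\vt_n\}$ exceed, in a weighted average, a large multiple of a nonincreasing null majorant of $\sqrt{\sigma_n}$.
\item Conversely, \eqref{IFRAB} converges strongly if $|\vt_{n+1}-\vt_n|^2$ is at most a small multiple of $\sigma_n$ plus a summable term (Theorem \ref{QV}). For alternating inertia and nonincreasing $\{\sigma_n\}$, the two bounds agree up to a constant factor. Moreover, the condition $\sum|\vt_{n+1}-\vt_n|^p<\infty$ can replace monotonicity exactly when $p\le2$ (Corollary \ref{COR}).
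\item If $S$ is a convex subdifferential, as in all the examples of \cite[Section 6]{IRST}, then the monotonicity assumption can simply be deleted (Theorem \ref{SUB}).
\end{itemize}
The sharpness of the square-root threshold concerns the self-adaptive method; see Remark \ref{SCOPE}.

\medskip\noindent\textbf{Organization.} Section \ref{Se2} collects auxiliary facts. Section \ref{Se3} states the method and proves the two convergence theorems. Section \ref{Se4} treats periodic inertia. Section \ref{Se5} contains the main construction and its consequences, and Section \ref{Se6} lists some open questions.

\section{Preliminaries}\label{Se2}
\noindent A subset of $\HH\times\HH$ is monotone if $\ip{q-q'}{w-w'}\ge0$ for any two of its elements $(w,q)$ and $(w',q')$. A bounded linear operator $T$ is skew if $\ip{Tw}{w}=0$ for all $w$. We denote by $P_Z$ the metric projection onto a nonempty closed convex set $Z$. We write $a^+=\max\{a,0\}$ and $\Delta^2a_n=a_{n+1}-2a_n+a_{n-1}$.

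\begin{lemma}[see \cite{BC}]\label{STD} ${}$
\begin{itemize}
\item[(i)] Every monotone set lies in the graph of a maximal monotone operator. The resolvents of such an operator are single-valued and everywhere defined.
\item[(ii)] If $S$ is maximal monotone and $T:\HH\to\HH$ is monotone and Lipschitz, then $S+T$ is maximal monotone. Its zero set is closed and convex, and its graph is sequentially closed in the weak$\times$strong topology.
\item[(iii)] Every maximal monotone operator on $\mathbb R$ is the subdifferential of a proper, lower semicontinuous and convex function.
\end{itemize}
\end{lemma}

\noindent Suppose that $0\le\vt_n\le\bar\vt\le\frac18$. Following Attouch and Cabot \cite{AC}, we use the weights $t_n=1+\sum_{j\ge1}\vt_{n+1}\cdots\vt_{n+j}$, $n\ge0$. They satisfy
\begin{equation}\label{TN}
t_n=1+\vt_{n+1}t_{n+1},\qquad 1\le t_n\le(1-\bar\vt)^{-1}\le\tfrac87 .
\end{equation}
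We put $k_n=t_{n+1}-t_n$.

\begin{lemma}\label{SECOND}
There is an absolute constant $C_1$ such that, for every positive nonincreasing sequence $\{\omega_n\}$,
\[
\sum_{n=2}^N\omega_n|\Delta^2\vt_n|\le C_1\sum_{n=1}^N\omega_n|\Delta^2t_n|+O(1)\qquad(N\to\infty).
\]
\end{lemma}
\begin{proof}
We have $\vt_n=(t_{n-1}-1)/t_n$. Taylor's formula for $(a,b)\mapsto(a-1)/b$ on $[1,\frac87]^2$ gives, with an absolute constant $C$,
\[
|\Delta^2\vt_n|\le C\big(|\Delta^2t_{n-1}|+|\Delta^2t_n|+k_{n-2}^2+k_{n-1}^2+k_n^2\big).
\]
Since $\{t_n\}$ is bounded and $\{\omega_n\}$ has bounded variation, summation by parts gives
\[
\sum_{n=1}^N\omega_nk_n^2=-\sum_{n=1}^N\omega_nt_n\Delta^2t_n+O(1).
\]
Multiply the first estimate by $\omega_n$, sum, and use the monotonicity of $\{\omega_n\}$.
\end{proof}

\section{Forward-Reflected-Anchored-Backward Splitting with Nonmonotone Inertia}\label{Se3}

\begin{ass}\label{AS1}
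The operator $S$ is maximal monotone, $T:\HH\to\HH$ is monotone and $\mathsf L$-Lipschitz, and $Z:=(S+T)^{-1}(0)\ne\emptyset$.
\end{ass}

\begin{ass}\label{AS2} ${}$
\begin{itemize}
\item[(a)] $\delta_0,\delta_1,\bar r>0$, $c_n\ge0$ and $\hat\delta:=\delta_1+\sum_{n\ge1}c_n<\infty$;
\item[(b)] $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$;
\item[(c)] $0\le\vt_n\le\bar\vt\le\frac18$ and $\gamma:=1-4\bar\vt-2\bar r>0$.
\end{itemize}
\end{ass}

\begin{alg}[{\cite[Algorithm 4.5]{IRST}}]\label{AL}
Given $\hat v,w_0,w_1\in\HH$, compute $w_{n+1}$ by \eqref{IFRAB} for $n\ge1$, and set
\begin{equation}\label{STEP}
\delta_{n+1}=\min\Big\{\frac{\bar r\|w_{n+1}-w_n\|}{\|Tw_{n+1}-Tw_n\|},\ \delta_n+c_n\Big\},
\end{equation}
where the quotient is read as $+\infty$ if $Tw_{n+1}=Tw_n$.
\end{alg}

\begin{remark}
The hypotheses of \cite[Theorem 4.6]{IRST} include $\bar\vt<\min\{\bar\beta/2,(\frac12-\bar r)/2\}$ with $\bar\beta<\frac14$, so they imply Assumption \ref{AS2}. If $c_n=0$ and $\delta_0=\delta_1\le\bar r/\mathsf L$, then the step size is constant.
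\end{remark}

\noindent Throughout the paper we use the notation
\begin{gather*}
d_n=w_n-w_{n-1},\qquad e_n=\delta_{n-1}(Tw_n-Tw_{n-1}),\\
m_n=\vt_nd_n-e_n,\qquad a_n=\sigma_n(\hat v-w_n-m_n),
\end{gather*}
and we define $q_{n+1}$, $n\ge1$, by
\begin{equation}\label{RES}
\delta_nq_{n+1}=e_{n+1}-d_{n+1}+m_n+a_n .
\end{equation}
Then \eqref{IFRAB} is equivalent to $q_{n+1}\in(S+T)w_{n+1}$.

In the rest of this section, Assumptions \ref{AS1} and \ref{AS2} hold and $\{w_n\}$ is generated by Algorithm \ref{AL}. For $n\ge1$ we have $\delta_n\ge\min\{\delta_1,\bar r/\mathsf L\}$, and $\delta_n-\sum_{j<n}c_j$ is nonincreasing. Hence $\{\delta_n\}$ has a positive limit, and $r_n:=\bar r\delta_{n-1}/\delta_n\to\bar r$. For $n\ge2$ we have $\|e_n\|\le r_n\|d_n\|$ and $\ip{e_n}{d_n}\ge0$. Therefore (compare \cite[Section 4]{MT})
\begin{equation}\label{PYT}
\|\alpha d_n-\beta e_n\|\le\sqrt{\alpha^2+\beta^2r_n^2}\,\|d_n\|\qquad(\alpha,\beta\ge0).
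\end{equation}

Put $\widehat w=P_Z\hat v$, $y_n=w_n-\widehat w$ and $g_n=\ip{q_n}{y_n}\ge0$. For weights $\lambda_n\in[1,(1-\bar\vt)^{-1}]$, let
\[
V_n=\|y_n\|^2+2\lambda_n\ip{m_n}{y_n}.
\]
This is a weighted form of the energies used in \cite{MT,IRST}. Taking the inner product of \eqref{RES} with $2\lambda_ny_{n+1}$, we obtain the identity
\begin{equation}\label{ID}
V_{n+1}-V_n+\|d_{n+1}\|^2+2\lambda_n\delta_ng_{n+1}=2\Gamma_n+2\lambda_n\ip{a_n}{y_{n+1}},
\end{equation}
where
\[
\Gamma_n=\lambda_n\ip{m_n}{d_{n+1}}+\ip{(1+\vt_{n+1}\lambda_{n+1}-\lambda_n)d_{n+1}-(\lambda_{n+1}-\lambda_n)e_{n+1}}{y_{n+1}}.
\]
Since $(\bar\vt+\bar r)/(1-\bar\vt)\le\frac12-\frac\gamma2$, for all large $n$ we have
\begin{equation}\label{MB}
\lambda_n\|m_n\|\le\big(\tfrac12-\tfrac\gamma3\big)\|d_n\|,
\end{equation}
and consequently
\begin{equation}\label{COER}
\tfrac12\|y_n\|^2\le V_n+\tfrac12\|d_n\|^2\le\tfrac32\|y_n\|^2+\|d_n\|^2 .
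\end{equation}
Both convergence theorems rest on the next lemma.

\begin{lemma}\label{CRIT}
Suppose that there are constants $c,C>0$, a summable sequence $\varepsilon_n\ge0$, and numbers $E_n$ and $W_n\ge\|d_n\|^2+\|d_{n+1}\|^2$ such that, for all large $n$,
\begin{gather*}
\tfrac12\|y_{n+1}\|^2\le E_{n+1}\le C(\|y_{n+1}\|^2+W_n),\\
E_{n+1}+cW_n\le E_n+2\lambda_n\ip{a_n}{y_{n+1}}+C\|a_n\|^2+(\sigma_n+\varepsilon_n)\|y_{n+1}\|^2 .
\end{gather*}
Then $w_n\to\widehat w$ strongly.
\end{lemma}
\begin{proof}
Let $u=\hat v-\widehat w$. Then $a_n=\sigma_n(u-y_{n+1}+d_{n+1}-m_n)$, and $\|d_{n+1}-m_n\|^2\le2W_n$ for large $n$. Since $1\le\lambda_n\le2$, it follows that
\begin{align*}
2\lambda_n\ip{a_n}{y_{n+1}}&\le\sigma_n\big(4\ip{u}{y_{n+1}}^+-\tfrac74\|y_{n+1}\|^2+32W_n\big),\\
\|a_n\|^2&\le3\sigma_n^2\big(\|u\|^2+\|y_{n+1}\|^2+2W_n\big).
\end{align*}
Fix $\eta>0$. Because $\sigma_n\to0$, for all large $n$ we get
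\begin{equation}\label{CR1}
E_{n+1}+\tfrac c2W_n+\tfrac{\sigma_n}2\|y_{n+1}\|^2\le E_n+4\sigma_n\ip{u}{y_{n+1}}^++\eta\sigma_n+2\varepsilon_nE_{n+1}.
\end{equation}

We claim that there is $M_\eta$ such that, for all large $n$,
\begin{equation}\label{CR2}
4\ip{u}{y_{n+1}}^+\le\eta+\tfrac14\|y_{n+1}\|^2+M_\eta W_n .
\end{equation}
Otherwise there are indices $n_j\to\infty$ at which \eqref{CR2} fails with $j$ in place of $M_\eta$. Then $\{y_{n_j+1}\}$ is bounded and $W_{n_j}\to0$, so $q_{n_j+1}\to0$ by \eqref{RES}. A weak cluster point $w^*$ of $\{w_{n_j+1}\}$ belongs to $Z$ by Lemma \ref{STD}(ii), and it satisfies $4\ip{\hat v-\widehat w}{w^*-\widehat w}\ge\eta$. This contradicts $\widehat w=P_Z\hat v$.

With $\kappa=1/(4C)$, inequalities \eqref{CR1} and \eqref{CR2} give
\[
(1+\kappa\sigma_n-2\varepsilon_n)E_{n+1}\le E_n+2\eta\sigma_n
\]
for large $n$. Thus $F_n=(E_n-2\eta/\kappa)^+$ satisfies $(1+\kappa\sigma_n-2\varepsilon_n)F_{n+1}\le F_n+4\eta\varepsilon_n/\kappa$. As $\{\varepsilon_n\}$ is summable, $\{F_n\}$ is bounded, and so $(1+\kappa\sigma_n)F_{n+1}\le F_n+O(\varepsilon_n)$. Hence $\{F_n\}$ converges and $\sum\sigma_nF_{n+1}<\infty$, which forces $F_n\to0$. Since $\eta$ was arbitrary, $E_n\to0$.
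\end{proof}

\begin{theorem}\label{QV}
Let Assumptions \ref{AS1} and \ref{AS2} hold, and suppose that
\begin{equation}\label{QVC}
\sum_{n=1}^\infty\Big(|\vt_{n+1}-\vt_n|^2-\frac\gamma9\sigma_n\Big)^+<\infty .
\end{equation}
Then every sequence generated by Algorithm \ref{AL} converges strongly to $P_Z\hat v$.
\end{theorem}
\begin{proof}
Take $\lambda_n=(1-\vt_n)^{-1}$. Then $1+\vt_{n+1}\lambda_{n+1}=\lambda_{n+1}$, so
\[
\Gamma_n=\lambda_n\ip{m_n}{d_{n+1}}+(\lambda_{n+1}-\lambda_n)\ip{d_{n+1}-e_{n+1}}{y_{n+1}}.
\]
We have $|\lambda_{n+1}-\lambda_n|\le\frac{64}{49}|\vt_{n+1}-\vt_n|$. By \eqref{PYT}, $\|d_{n+1}-e_{n+1}\|\le\frac{\sqrt5}2\|d_{n+1}\|$ for large $n$. The product of these two constants is less than $\frac32$. Hence \eqref{MB} and Young's inequality give
\[
2\Gamma_n\le\big(\tfrac12-\tfrac\gamma3\big)(\|d_n\|^2+\|d_{n+1}\|^2)+\tfrac\gamma4\|d_{n+1}\|^2+\tfrac9\gamma|\vt_{n+1}-\vt_n|^2\|y_{n+1}\|^2 .
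\]
Set $E_n=V_n+\frac12\|d_n\|^2$ and $W_n=\|d_n\|^2+\|d_{n+1}\|^2$. By \eqref{ID},
\[
E_{n+1}+\tfrac\gamma{12}W_n\le E_n+2\lambda_n\ip{a_n}{y_{n+1}}+\tfrac9\gamma|\vt_{n+1}-\vt_n|^2\|y_{n+1}\|^2 .
\]
In view of \eqref{COER} and \eqref{QVC}, Lemma \ref{CRIT} applies.
\end{proof}

\noindent Condition \eqref{QVC} holds for every monotone sequence, so Theorem \ref{QV} contains \cite[Theorem 4.6]{IRST}. For subdifferentials no such condition is needed. The proof uses the gap quantity $G_n$ below, which also appears in the energy of Ou, Themelis and Latafat \cite{OTL}.

\begin{theorem}\label{SUB}
Let Assumptions \ref{AS1} and \ref{AS2} hold, and let $S=\partial f$ with $f$ proper, lower semicontinuous and convex. Then every sequence generated by Algorithm \ref{AL} converges strongly to $P_Z\hat v$.
\end{theorem}
\begin{proof}
Take $\lambda_n=t_n$ and put $p=\bar\vt/(1-\bar\vt)\le\frac17$. By \eqref{TN}, we have $|k_n|\le p$, $\vt_nt_n\le p$, $t_n\le1+p$ and
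\[
\Gamma_n=t_n\ip{m_n}{d_{n+1}}-k_n\ip{e_{n+1}}{y_{n+1}}.
\]
For $n\ge2$, define
\[
G_n=f(w_n)-f(\widehat w)+\ip{Tw_n}{y_n},\qquad
\Phi_n=\delta_n\big(f(w_{n+1})-f(w_n)+\ip{Tw_n}{d_{n+1}}\big).
\]
Recall that $-T\widehat w\in\partial f(\widehat w)$ and $q_n-Tw_n\in\partial f(w_n)$. The subgradient inequality, the monotonicity of $T$ and \eqref{RES} give $0\le G_n\le g_n$ and
\begin{equation}\label{SAND}
\delta_n\ip{q_n}{d_{n+1}}\le\Phi_n\le\ip{\delta_nq_{n+1}-e_{n+1}}{d_{n+1}}\le\ip{m_n+a_n}{d_{n+1}}.
\end{equation}
Also, $\ip{e_{n+1}}{y_{n+1}}=\delta_n(G_{n+1}-G_n)-\Phi_n$. We use the upper bound in \eqref{SAND} if $k_n\ge0$, and the lower bound together with \eqref{RES} if $k_n<0$. This yields
\[
\Gamma_n\le\ip{z_n}{d_{n+1}}+p\delta_n(G_n+G_{n+1}),
\]
where, with $k_n'=|k_n|\delta_n/\delta_{n-1}\le p+o(1)$,
\[
z_n=\begin{cases}t_{n+1}m_n+k_na_n,&k_n\ge0,\\
(t_n\vt_n+k_n')d_n-(t_n+k_n')e_n-k_n'(m_{n-1}+a_{n-1}),&k_n<0.\end{cases}
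\]
In both cases, \eqref{PYT} shows that for large $n$,
\begin{gather*}
\|z_n\|\le(b_1+o(1))\|d_n\|+(b_2+o(1))\|d_{n-1}\|+\|a_n\|+\|a_{n-1}\|,\\
b_1:=\sqrt{4p^2+(1+2p)^2\bar r^2},\qquad b_2:=p(\bar\vt+\bar r).
\end{gather*}

We check that $b_1+b_2<\frac12$. Since $2\bar r<1-4\bar\vt$, we have $2(1-\bar\vt)b_2\le\bar\vt-2\bar\vt^2$ and
\[
2(1-\bar\vt)b_1<\sqrt{16\bar\vt^2+(1-3\bar\vt-4\bar\vt^2)^2}\le1-2\bar\vt+2\bar\vt^2 .
\]
The last inequality holds because the difference of the squares equals $\bar\vt(2-9\bar\vt-32\bar\vt^2-12\bar\vt^3)$, which is nonnegative for $\bar\vt\le\frac18$. Adding the two bounds gives $b_1+b_2<\frac12$.

Choose $\beta_1>b_1$ and $\beta_2>b_2$ with $\beta_1+\beta_2=\frac12$. By Young's inequality there are $c\in(0,1)$ and $C'>0$ such that, for large $n$,
\begin{align*}
2\Gamma_n\le{}&(\tfrac12-c)\|d_{n+1}\|^2+(\beta_1-c)\|d_n\|^2+\beta_2\|d_{n-1}\|^2\\
&+C'(\|a_n\|^2+\|a_{n-1}\|^2)+\tfrac12(\delta_{n-1}G_n+\delta_nG_{n+1}).
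\end{align*}
Set
\begin{align*}
E_n&=V_n+\tfrac12\|d_n\|^2+\beta_2\|d_{n-1}\|^2+\tfrac12\delta_{n-1}G_n+C'\|a_{n-1}\|^2,\\
W_n&=\|d_n\|^2+\|d_{n+1}\|^2+\delta_nG_{n+1}+\|a_n\|^2 .
\end{align*}
Since $t_ng_{n+1}\ge G_{n+1}$, identity \eqref{ID} gives
\[
E_{n+1}+cW_n\le E_n+2t_n\ip{a_n}{y_{n+1}}+(2C'+1)\|a_n\|^2 .
\]
The conclusion follows from \eqref{COER} and Lemma \ref{CRIT}.
\end{proof}

\section{Divergence under Periodic Inertia}\label{Se4}
\noindent We identify $\mathbb R^2$ with $\mathbb C$. As in \cite{Shehu}, both operators are multiples of the rotation by a right angle. Here they nearly cancel each other.

Let $\{\vt_n\}\subset[0,1)$ have period $P$. For $\tau\in\mathbb C$, consider the linear system
\begin{equation}\label{CYC}
(1-\tau)s_{n+1}=(\vt_n-\tau)s_n+1,\qquad s_{n+P}=s_n .
\end{equation}
Up to sign, its determinant is $(1-\tau)^P-\prod_{n=1}^P(\vt_n-\tau)$. This is nonzero at $\tau=1$. It is also nonzero when $\operatorname{Re}\tau\le0$, because then $|\vt_n-\tau|<|1-\tau|$. Thus $F(\tau):=\sum_{n=1}^Ps_n$ is a rational function with real coefficients and without poles in $\operatorname{Re}\tau\le0$.

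\begin{lemma}\label{PHASE}
If $\{\vt_n\}$ is not constant, then $F(iy)$ is real for only finitely many $y\in\mathbb R$.
\end{lemma}
\begin{proof}
Suppose not. Since $F(-iy)=\overline{F(iy)}$, we then have $F(-\tau)=F(\tau)$ identically. Hence $F$ has no poles and is a polynomial.

For real $\tau<0$, \eqref{CYC} expresses $s_{n+1}$ as a convex combination of $s_n$ and $(1-\vt_n)^{-1}$ with positive weights. So every $s_n$ lies between the least and the greatest of the numbers $(1-\vt_j)^{-1}$. Rewrite \eqref{CYC} as
\[
(1-\tau)(s_{n+1}-s_n)=1-(1-\vt_n)s_n .
\]
This shows that $\sum_{n=1}^P(1-\vt_n)s_n=P$, and that $s_{n+1}-s_n\to0$ as $\tau\to-\infty$. Therefore $F(\tau)\to P^2/\sum_{n=1}^P(1-\vt_n)$, and the polynomial $F$ is equal to this constant. On the other hand, $F(1)=\sum_{n=1}^P(1-\vt_n)^{-1}$. The numbers $1-\vt_n$ thus have equal arithmetic and harmonic means. They must all be equal, a contradiction.
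\end{proof}

\begin{theorem}\label{PER}
Let Assumption \ref{AS2}(a) hold, and let $\{\vt_n\}\subset[0,1)$ be periodic and not constant. For all but finitely many $\mathsf L\in(0,\bar r/\hat\delta]$, there are arbitrarily small real numbers $\omega\ne0$ such that the operators
\[
Tw=i\mathsf Lw,\qquad Sw=i(\omega-\mathsf L)w\qquad(w\in\mathbb C)
\]
have the following property. For every anchor $\hat v$ and every null sequence $\{\sigma_n\}\subset[0,1)$, Algorithm \ref{AL} satisfies $\limsup_{n}|w_n|^{1/n}>1$ for all $(w_0,w_1)$ outside a proper affine subspace of $\mathbb C^2$.
\end{theorem}
\begin{proof}
Both operators are skew, and Assumption \ref{AS1} holds with $Z=\{0\}$. Since $\bar r/\mathsf L\ge\hat\delta$, rule \eqref{STEP} gives $\delta_{n+1}=\delta_n+c_n\to\hat\delta$. Put $\tau=i\hat\delta\mathsf L$. By Lemma \ref{PHASE}, $\operatorname{Im}F(\tau)\ne0$ for all but finitely many $\mathsf L$. Fix such an $\mathsf L$.

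Replacing the step sizes by $\hat\delta$ and $\sigma_n$ by $0$ in \eqref{RES}, we obtain the periodic recursion
\begin{equation}\label{LIM}
(1-\tau)d_{n+1}=(\vt_n-\tau)d_n-i\hat\delta\omega w_{n+1}.
\end{equation}
Let $\mathcal M(\omega)$ be its period map $(w_1,d_1)\mapsto(w_{P+1},d_{P+1})$. The matrix $\mathcal M(0)$ is triangular. Its eigenvalues are $1$, with eigenvector $(1,0)$, and $\prod_{n=1}^P\frac{\vt_n-\tau}{1-\tau}$, which has modulus less than $1$. The simple eigenvalue $1$ and its eigenvector continue analytically in $\omega$. We thus obtain an eigenvalue $\Lambda(\omega)$ and a solution of \eqref{LIM} with
\[
(w_{n+P},d_{n+P})=\Lambda(\omega)(w_n,d_n),
\]
which reduces to $w_n=1$, $d_n=0$ at $\omega=0$.

The derivatives of $d_n$ with respect to $\omega$ at $0$ are therefore periodic in $n$. By \eqref{LIM} and \eqref{CYC}, they equal $-i\hat\delta s_n$. Differentiating $(\Lambda-1)w_1=d_2+\dots+d_{P+1}$ gives $\Lambda'(0)=-i\hat\delta F(\tau)$. Hence
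\begin{equation}\label{MULT}
|\Lambda(\omega)|^2=1+2\hat\delta\omega\operatorname{Im}F(\tau)+O(\omega^2).
\end{equation}
For every small $\omega$ with the sign of $\operatorname{Im}F(\tau)$, the eigenvalues of $\mathcal M(\omega)$ satisfy $|\Lambda|>1>|\Lambda_2|$.

Now consider Algorithm \ref{AL} with $\hat v=0$. It is a linear recursion whose maps over successive periods converge to $\mathcal M(\omega)$. Let $(\xi_1,\xi_2)$ be coordinates in an eigenbasis for $(\Lambda,\Lambda_2)$. From some period on, these maps preserve the cone $|\xi_2|\le|\xi_1|$, and on it they multiply $|\xi_1|$ by at least $(1+|\Lambda|)/2$. Each step is invertible, since the coefficient of $w_{n-1}$ in \eqref{IFRAB} is
\[
-\frac{(1-\sigma_n)(\vt_n-i\delta_{n-1}\mathsf L)}{1+i\delta_n(\omega-\mathsf L)}\ne0 .
\]
So some initial pair produces exponential growth.

For a general anchor, the initial pairs with $\limsup_n|w_n|^{1/n}\le1$ form an affine subspace, possibly empty. It is not all of $\mathbb C^2$, because every solution with $\hat v=0$ is a difference of two solutions with the given anchor.
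\end{proof}

\begin{example}
Let $\vt_n=0$ for odd $n$ and $\vt_n=\vt\in(0,1)$ for even $n$. Solving \eqref{CYC} gives
\[
F(\tau)=\frac{2+\vt-4\tau}{1-(2-\vt)\tau},\qquad\operatorname{Im}F(iy)=-\frac{\vt^2y}{1+(2-\vt)^2y^2}.
\]
Here no value of $\mathsf L$ is exceptional, and every sufficiently small $\omega<0$ works in \eqref{MULT}. Taking $\sigma_n=c_n=0$ and $\delta_0=\delta_1=\delta$, we see that \eqref{FRB} with alternated inertia can diverge for every value of $\delta\mathsf L>0$.
\end{example}

\section{The Square-Root Threshold}\label{Se5}
\noindent We now show that oscillations which tend to zero can also destroy convergence. The construction is asymptotic. The following lemma will take care of its first finitely many steps. Let $I=\{2,3,\dots\}\cup\{*\}$, where the index $*$ stands for the solution $0$.

\begin{lemma}\label{CLOCK}
Let Assumption \ref{AS2} hold and let $\delta_{n+1}=\delta_n+c_n$ for $n\ge1$. There is a real sequence $\{\xi_n\}_{n\ge0}$, with $\xi_n\ne\xi_{n-1}$ for $n\ge2$, such that the numbers
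\[
b_n=(1-\sigma_n)\big(\xi_n+\vt_n(\xi_n-\xi_{n-1})\big),\qquad p_{n+1}=\frac{b_n-\xi_{n+1}}{\delta_n},\qquad\xi_*=p_*=0
\]
satisfy $\inf_{i\in I\setminus\{j\}}(p_i-p_j)(\xi_i-\xi_j)>0$ for every $j\ge2$.
\end{lemma}
\begin{proof}
Put $\xi_0=\xi_1=1$ and $I_n=\{*\}\cup\{2,\dots,n\}$. We maintain two properties:
\begin{itemize}
\item[(1)] $(p_i-p_j)(\xi_i-\xi_j)>0$ for distinct $i,j\in I_n$;
\item[(2)] $b_n\ne\xi_j+\delta_np_j$ for all $j\in I_n$.
\end{itemize}
Both hold for $n=1$. Assume them for $n$. By (1), there is a continuous strictly increasing function $h$ on $\mathbb R$ with $h(\xi_j)=p_j$ for $j\in I_n$. By (2), the solution of $\xi+\delta_nh(\xi)=b_n$ is none of these $\xi_j$. Taking it as $\xi_{n+1}$ gives (1) for $n+1$, and so does every choice in an open interval around it.

As a function of $\xi_{n+1}$, the number $b_{n+1}$ is affine with positive slope. The number $\xi_j+\delta_{n+1}p_j$ is constant for $j\in I_n$, and for $j=n+1$ it is affine with slope $1-\delta_{n+1}/\delta_n\le0$. Thus all but finitely many choices in the interval give (2) for $n+1$, as well as $\xi_{n+1}\ne\xi_n$. This completes the induction.

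By Lemma \ref{STD}, the pairs $(\xi_j,p_j)$, $j\in I$, lie in the graph of a convex subdifferential $S$ on $\mathbb R$. Algorithm \ref{AL} with this $S$, $T=0$ and $\hat v=0$ generates $\{\xi_n\}$. Theorem \ref{SUB} gives $\xi_n\to0$, and hence $p_n\to0$. For fixed $j$, the positive numbers $(p_i-p_j)(\xi_i-\xi_j)$ therefore tend to $p_j\xi_j>0$ as $i\to\infty$.
\end{proof}

\begin{theorem}\label{MAIN}
There is an absolute constant $C_0$ with the following property. Let Assumption \ref{AS2} hold. Suppose that a nonincreasing null sequence $\{\omega_n\}$ satisfies $\omega_n\ge\sqrt{\sigma_n}$ and
\begin{equation}\label{OSC}
\sup_N\ \sum_{n=2}^N\omega_n\big(|\vt_{n+1}-2\vt_n+\vt_{n-1}|-C_0\bar r^{-4}\omega_n\big)=\infty .
\end{equation}
Then there exist a separable Hilbert space, a skew operator $T$ of norm $2/\hat\delta$, a maximal monotone operator $S$ with $0\in(S+T)0$, and points $w_0,w_1$ such that Algorithm \ref{AL} with $\hat v=0$ generates an unbounded sequence.
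\end{theorem}

\noindent We prescribe the orbit and obtain $S$ by extension, a device familiar from counterexamples for nonexpansive iterations \cite{GL,BT}. The orbit has four components. The first is an expanding curve. The second oscillates in step with the inertia and drives the expansion. These two violate monotonicity only slightly, and the third compensates for the violation without triggering the test in \eqref{STEP}. The fourth comes from Lemma \ref{CLOCK}.

\begin{proof}
\emph{Step 1: Reductions.} The iterates do not change if $\delta_n$ and $c_n$ are divided by a positive number and $S$ and $T$ are multiplied by it. So we may assume that $\hat\delta=1$. We prescribe $\delta_{n+1}=\delta_n+c_n$ for $n\ge1$, so that $\delta_n\uparrow1$. In Step 6 we check that these are the step sizes selected by \eqref{STEP}.

Define $\tilde\omega_1=\omega_1$ and $1/\tilde\omega_{n+1}=\min\{1/\omega_{n+1},\,1/\tilde\omega_n+\frac14\}$. This is a nonincreasing null sequence with $\tilde\omega_n\ge\omega_n$. Whenever $\tilde\omega_{n+1}\ne\omega_{n+1}$, we have $\tilde\omega_{n+1}^2\le4(\tilde\omega_n-\tilde\omega_{n+1})$. Hence $\sum(\tilde\omega_n^2-\omega_n^2)<\infty$, and \eqref{OSC} also holds for $\{\tilde\omega_n\}$. We may therefore assume that
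\begin{equation}\label{REG}
1\le\omega_n/\omega_{n+1}\le1+\omega_n/4 .
\end{equation}

Let $\mu=\bar r/2<\frac14$. Two parameters $\varepsilon\in(0,1]$ and $M>0$ will be fixed in Step 4. Below, $C$, $C_2$ and $C_3$ denote positive \emph{absolute} constants; in particular, they do not depend on $\varepsilon$, $M$ or $\mu$. The meaning of ``large $n$'' may depend on all the data.

\medskip\noindent\emph{Step 2: The orbit.} Put $\zeta_0=0$ and $\zeta_n=\varepsilon\mu^2\omega_n\operatorname{sgn}(\Delta^2t_n)$ for $n\ge1$. Let $\psi_1=\rho_1=0$ and
\begin{align}
\psi_{n+1}&=\vt_n\psi_n+\delta_n\omega_{n+1},\label{PSI}\\
\rho_{n+1}&=\vt_n\rho_n+\delta_n(\zeta_{n+1}-\zeta_n)-\delta_{n-1}(\zeta_n-\zeta_{n-1})-M\delta_n\omega_{n+1}^2 .\label{RHO}
\end{align}
For $n\ge0$, with $\omega_0:=\omega_1$, set
\[
\phi_n=\sum_{j=1}^n\psi_j,\qquad R_n=\exp\Big(\sum_{j=1}^n\rho_j\Big),\qquad A_n=\omega_nR_n .
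\]
Dividing \eqref{PSI} and \eqref{RHO} by $\omega_{n+1}$ and using \eqref{REG}, we find that $\limsup\psi_n/\omega_n\le\frac87$ and $\limsup|\rho_n|/\omega_n\le\frac87\cdot4\mu^2<1$. Thus, for large $n$,
\begin{equation}\label{SIZE}
\delta_{n-1}\omega_n\le\psi_n\le2\omega_n,\qquad|\rho_n|\le\omega_n .
\end{equation}
In particular, $A_{n+1}/A_n\to1$. Also $\phi_n\to\infty$, because $\omega_n\ge\sigma_n$.

For $s\in\mathbb R$, let $X(s)\in L^2(\mathbb R)$ be the function $\theta\mapsto(2/\pi)^{1/4}e^{-(\theta-s)^2}$. A prime will denote differentiation with respect to $s$. We have
\begin{equation}\label{GAUSS}
\ip{X(s_1)}{X(s_2)}=e^{-(s_1-s_2)^2/2},
\end{equation}
so $X(s)$ and $X'(s)$ are orthonormal. Write $X_n=X(\phi_n)$, $X_n'=X'(\phi_n)$ and $x_n=R_nX_n$.

Let $\{\mathbf u_n\}$ be the standard basis of $\ell_2(\mathbb Z)$, and define $K\mathbf u_n=\mathbf u_{n-1}-\mathbf u_{n+1}$. On the space $\HH=L^2(\mathbb R)\oplus L^2(\mathbb R)\oplus\ell_2(\mathbb Z)\oplus\mathbb R$, the operator
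\[
T(x,z,\chi,\xi)=(\mu z,-\mu x,K\chi,0)
\]
is skew and has norm $2$. With $\xi_n$ from Lemma \ref{CLOCK} and a number $\Theta>0$ to be fixed in Step 5, let
\[
w_n=\big(x_n,\ \mu^{-1}\zeta_nx_n,\ \alpha_n\mathbf u_n,\ \Theta\xi_n\big),\qquad\alpha_n=\tfrac12\mu A_n .
\]
Define $q_n$, $n\ge2$, by \eqref{RES} with $\hat v=0$. Put $w_*=q_*=0$ and $A_*=\alpha_*=0$. We mark components by superscripts and write
\[
B^{(l)}_{ij}=\ip{q_i^{(l)}-q_j^{(l)}}{w_i^{(l)}-w_j^{(l)}}\qquad(i,j\in I,\ l=1,\dots,4).
\]
In Steps 3 and 4, $i$ is a large integer, and $j$ is either $*$ or a large integer less than $i$.

\medskip\noindent\emph{Step 3: The first component.} We prove that
\begin{equation}\label{B1}
B^{(1)}_{ij}\ge-\frac{C_2}M(A_i^2+A_j^2).
\end{equation}
Let $\mathcal O_n$ stand for a function bounded pointwise by $C\omega_n^2R_ne^{-(\theta-\phi_n)^2/2}$ in absolute value. For $|s-\phi_n|\le1$, the functions $|X(s)|$, $|X'(s)|$ and $|X''(s)|$ are at most $Ce^{-(\theta-\phi_n)^2/2}$. Apply Taylor's formula to $(\rho,s)\mapsto e^\rho X(s)$ at $(\log R_n,\phi_n)$. By \eqref{REG} and \eqref{SIZE}, for large $n$,
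\begin{equation}\label{TAY}
x_k-x_{k-1}=R_n(\rho_kX_n+\psi_kX_n')+\mathcal O_n\qquad(k=n-1,n).
\end{equation}
It follows that $(Tw_k)^{(1)}=\zeta_kx_k=\zeta_kx_n+\mathcal O_n$ for $k=n-2,n-1,n$. Moreover, $a_{n-1}^{(1)}=\mathcal O_n$, because $\sigma_{n-1}\le\omega_{n-1}^2$. Substituting these expansions into \eqref{RES} and using \eqref{PSI} and \eqref{RHO}, we obtain
\begin{equation}\label{Q1}
q_n^{(1)}=-A_nX_n'+M\omega_nA_nX_n+\omega_nA_nH_n,\qquad|H_n(\theta)|\le Ce^{-(\theta-\phi_n)^2/2}.
\end{equation}
For $j=*$, this gives $B^{(1)}_{i*}\ge(M-C)A_i^2\ge-C^2A_i^2/(4M)$, as required.

Now let $j<i$ be an integer, and put $s=\phi_i-\phi_j>0$ and $\nu=\omega_j/\omega_i$. By \eqref{REG} and \eqref{SIZE}, $\log(\omega_n/\omega_{n+1})\le\omega_n/4\le\psi_{n+1}/2$ for large $n$. Hence $1\le\nu\le e^{s/2}$. Let
\[
D=\big((A_i-A_j)^2+A_iA_j\min\{s,1\}^2\big)^{1/2}.
\]
We estimate the contributions of the three terms of \eqref{Q1} to $B^{(1)}_{ij}$. By \eqref{GAUSS}, the first term contributes
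\[
(\omega_j-\omega_i)R_iR_j\,se^{-s^2/2}\ge0 .
\]
Since $\nu+\nu^{-1}\le2\cosh(s/2)\le2e^{s^2/8}$, the second term contributes
\begin{align*}
M\big(A_i^2+A_j^2-(\nu+\nu^{-1})A_iA_je^{-s^2/2}\big)&\ge M\big((A_i-A_j)^2+2A_iA_j(1-e^{-3s^2/8})\big)\\
&\ge\tfrac12MD^2 .
\end{align*}
The third term contributes
\begin{align*}
&(A_i-A_j)\big(A_i\ip{H_i}{X_i}-A_j\ip{H_j}{X_j}\big)\\
&\qquad+A_iA_j\big(\ip{H_i}{X_i-\nu^{-1}X_j}+\ip{H_j}{X_j-\nu X_i}\big).
\end{align*}
The last two inner products have absolute value at most $C\min\{s,1\}$. For $s\le1$, this follows from $\|X_i-X_j\|\le s$ and $|\nu^{\pm1}-1|\le s$. For $s>1$, it follows from $\nu\le e^{s/2}$ and the estimate
\[
|\ip{H_i}{X_j}|+|\ip{H_j}{X_i}|\le Ce^{-s^2/3},
\]
which comes from the pointwise bound in \eqref{Q1}. Altogether,
\[
B^{(1)}_{ij}\ge\tfrac12MD^2-CD(A_i^2+A_j^2)^{1/2}.
\]
Minimizing the right-hand side over $D$ proves \eqref{B1}.

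\medskip\noindent\emph{Step 4: The second and third components.} We have $\|w_n^{(2)}\|\le\varepsilon\mu A_n$. By \eqref{TAY}, $\|e_n^{(2)}\|\le\mu\|x_n-x_{n-1}\|\le C\mu A_n$ for large $n$. Hence \eqref{RES} gives $\|q_n^{(2)}\|\le C\mu A_n$, and
\begin{equation}\label{B2}
B^{(2)}_{ij}\ge-C_3\varepsilon\mu^2(A_i^2+A_j^2).
\end{equation}

For the third component, note that
\[
K(\mathbf u_n-2\mathbf u_{n-1}+\mathbf u_{n-2})=-\mathbf u_{n+1}+2\mathbf u_n-2\mathbf u_{n-2}+\mathbf u_{n-3}.
\]
Since $\alpha_{n-1}/\alpha_n\to1$, $\delta_n\to1$ and $\sigma_n\to0$, formula \eqref{RES} yields
\[
q_n^{(3)}=\alpha_n\big(-\mathbf u_{n+1}+\mathbf u_n+\vt_{n-1}\mathbf u_{n-1}-(2+\vt_{n-1})\mathbf u_{n-2}+\mathbf u_{n-3}+o(1)\big),
\]
where the $o(1)$ term lies in the span of $\mathbf u_{n-3},\dots,\mathbf u_{n+1}$. Thus $\ip{q_n^{(3)}}{w_n^{(3)}}=(1+o(1))\alpha_n^2$. The cross term $\ip{q_i^{(3)}}{w_j^{(3)}}+\ip{q_j^{(3)}}{w_i^{(3)}}$ vanishes if $j=*$ or $i-j>3$. For $i-j=1,2,3$, its quotient by $\alpha_i\alpha_j$ equals, up to $o(1)$,
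\[
\vt_{i-1}-1,\qquad-2-\vt_{i-1},\qquad1,
\]
respectively. In every case the cross term is at most $(\frac12+o(1))(\alpha_i^2+\alpha_j^2)$. Therefore
\begin{equation}\label{B3}
B^{(3)}_{ij}\ge\tfrac13(\alpha_i^2+\alpha_j^2)=\tfrac1{12}\mu^2(A_i^2+A_j^2).
\end{equation}

We now fix $\varepsilon=\min\{1,1/(24C_3)\}$ and $M=24C_2\mu^{-2}$. By \eqref{B1}, \eqref{B2} and \eqref{B3}, there is $N_0$ such that
\begin{equation}\label{TAIL}
\widetilde B_{ij}:=B^{(1)}_{ij}+B^{(2)}_{ij}+B^{(3)}_{ij}\ge0\qquad\mbox{for all }i,j\in\{n:n\ge N_0\}\cup\{*\}.
\end{equation}

Next, $\|Kd_n^{(3)}\|^2=2(\alpha_n^2+\alpha_{n-1}^2)=(1+o(1))\mu^2A_n^2$. By \eqref{SIZE} and \eqref{TAY}, $\|d_n^{(1)}\|\ge\ip{d_n^{(1)}}{X_n'}\ge(1-o(1))A_n$. It follows that
\[
\|Td_n\|^2\le\mu^2\|d_n\|^2+\|Kd_n^{(3)}\|^2\le(2+o(1))\mu^2\|d_n\|^2 .
\]
After increasing $N_0$, we thus have
\begin{equation}\label{TEST}
\|Td_n\|\le\bar r\|d_n\|
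\end{equation}
for all $n\ge N_0$. Neither $N_0$ nor $\widetilde B_{ij}$ depends on $\Theta$.

\medskip\noindent\emph{Step 5: The initial indices.} Fix $2\le j<N_0$. We claim that $\widetilde B_{ij}$ is bounded below as $i$ ranges over $I$. Let $\tilde w_n$ and $\tilde q_n$ consist of the first three components of $w_n$ and $q_n$. For $i\ge N_0$, we have $\ip{\tilde q_i}{\tilde w_i}=\widetilde B_{i*}\ge0$. So it suffices to show that $\ip{\tilde q_i}{\tilde w_j}$ and $\ip{\tilde q_j}{\tilde w_i}$ tend to $0$ as $i\to\infty$.

The third components contribute nothing once $i>j+3$. The first two contribute linear combinations, with bounded coefficients, of the numbers
\[
\ip{x_k}{x_l}=R_kR_le^{-(\phi_k-\phi_l)^2/2},\qquad i-2\le k\le i,\quad j-2\le l\le j .
\]
These tend to $0$, because $\phi_k\to\infty$ and $\log R_k\le2\phi_k+O(1)$ by \eqref{SIZE}. This proves the claim.

Now $B^{(4)}_{ij}=\Theta^2(p_i-p_j)(\xi_i-\xi_j)\ge0$. By Lemma \ref{CLOCK}, the claim and \eqref{TAIL}, every sufficiently large $\Theta$ gives
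\begin{equation}\label{MON}
\ip{q_i-q_j}{w_i-w_j}\ge0\qquad\mbox{for all }i,j\in I .
\end{equation}
Furthermore, $Td_n$ does not depend on $\Theta$, whereas $\|d_n\|\ge\Theta|\xi_n-\xi_{n-1}|$. We fix $\Theta$ so large that \eqref{MON} holds and \eqref{TEST} holds for all $n\ge2$.

\medskip\noindent\emph{Step 6: The operator $S$.} Since $T$ is skew, \eqref{MON} shows that the set $\{(w_i,q_i-Tw_i):i\in I\}$ is monotone. Let $S$ be a maximal monotone extension of it. Then $0\in(S+T)0$, and $q_n\in(S+T)w_n$ for $n\ge2$. Hence \eqref{IFRAB} holds with $\hat v=0$ for all $n\ge1$. By \eqref{TEST}, the quotient in \eqref{STEP} is at least $1$, while $\delta_n+c_n\le1$. So \eqref{STEP} selects the prescribed step sizes. By induction, Algorithm \ref{AL} started from $w_0,w_1$ generates $\{w_n\}$.

\medskip\noindent\emph{Step 7: Growth.} By \eqref{TN} and $\rho_1=0$,
\[
\sum_{n=1}^Nt_n(\rho_{n+1}-\vt_n\rho_n)=\log R_N+t_N\rho_{N+1}.
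\]
Summing by parts twice and using $\sum|\delta_n-\delta_{n-1}|<\infty$, we also get
\begin{align*}
\sum_{n=1}^Nt_n\big(\delta_n(\zeta_{n+1}-\zeta_n)-\delta_{n-1}(\zeta_n-\zeta_{n-1})\big)
&=\sum_{n=1}^N\zeta_n(\delta_nk_n-\delta_{n-1}k_{n-1})+O(1)\\
&=\sum_{n=1}^N\delta_n\zeta_n\Delta^2t_n+O(1).
\end{align*}
Combining these identities with \eqref{RHO}, the definition of $\zeta_n$ and Lemma \ref{SECOND}, we arrive at
\begin{align*}
\log R_N&\ge\sum_{n=1}^N\big(\tfrac12\varepsilon\mu^2\omega_n|\Delta^2t_n|-2M\omega_n^2\big)-O(1)\\
&\ge\frac{\varepsilon\mu^2}{2C_1}\sum_{n=2}^N\omega_n\Big(|\Delta^2\vt_n|-\frac{4C_1M}{\varepsilon\mu^2}\,\omega_n\Big)-O(1).
\end{align*}
Here $4C_1M/(\varepsilon\mu^2)=C_0\bar r^{-4}$, where $C_0:=1536\,C_1C_2/\varepsilon$ is an absolute constant. By \eqref{OSC}, the sequence $\{R_N\}$ is unbounded. Since $\|w_N\|\ge R_N$, the proof is complete.
\end{proof}

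\noindent We call a choice of parameters \emph{convergent} if Algorithm \ref{AL} converges strongly to $P_Z\hat v$ for all $\HH,S,T$ satisfying Assumption \ref{AS1} and all $\hat v,w_0,w_1$. We call it \emph{unstable} if some such data produce unbounded iterates.

\begin{corollary}\label{COR}
Let Assumption \ref{AS2} hold. In {\rm(i)} and {\rm(ii)}, let $\{h_n\}$ be positive and nonincreasing, let $\vt\ge0$, and suppose that for all large $n$,
\[
\vt_n=\vt\quad(n\mbox{ odd}),\qquad\vt_n=\vt+h_n\quad(n\mbox{ even}).
\]
\begin{itemize}
\item[(i)] Let $\{\sigma_n\}$ be nonincreasing and $h_n=h\sqrt{\sigma_n}$. The parameters are convergent if $h\le\sqrt\gamma/3$, and they are unstable if $h>C_0\bar r^{-4}$.
\item[(ii)] The parameters are convergent for every $\{\sigma_n\}$ satisfying Assumption \ref{AS2}(b) if and only if $\sum h_n^2<\infty$.
\item[(iii)] Let $\bar\vt>0$ and $p>0$. The condition $\sum|\vt_{n+1}-\vt_n|^p<\infty$ guarantees that the parameters are convergent if and only if $p\le2$.
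\item[(iv)] If $\liminf_N\frac1N\sum_{n=1}^N|\vt_{n+1}-\vt_n|>0$, then the parameters are unstable for every $\{\sigma_n\}$ satisfying Assumption \ref{AS2}(b).
\end{itemize}
\end{corollary}
\begin{proof}
For the sequences in (i) and (ii), we have $|\vt_{n+1}-\vt_n|\le h_n\le|\Delta^2\vt_n|$ for large $n$.

(i) Apply Theorem \ref{QV}, and Theorem \ref{MAIN} with $\omega_n=\sqrt{\sigma_n}$.

(ii) Sufficiency follows from Theorem \ref{QV}. If $\sum h_n^2=\infty$, take $\omega_n=h_n(1+\sum_{j\le n}h_j^2)^{-1/2}$ and $\sigma_n=\omega_n^2$. Then $\{\omega_n\}$ is nonincreasing, $\omega_n<1$ and $\omega_n=o(h_n)$. By the Abel--Dini theorem, $\sum\omega_n^2=\infty$. Hence \eqref{OSC} holds.

(iii) For $p\le2$, use Theorem \ref{QV}. For $p>2$, use (i) with $\vt=0$, $\sigma_n=1/(n+1)$ and a large $h$.

(iv) Summation by parts gives $\sum_{n\le N}|\vt_{n+1}-\vt_n|^2\le\bar\vt\sum_{n=2}^N|\Delta^2\vt_n|+O(1)$. By the Cauchy--Schwarz inequality, there is therefore $c>0$ such that the partial sums of $|\Delta^2\vt_n|-c$ are bounded below. Let $\omega_n=\sup_{j\ge n}\sqrt{\sigma_j}$. By Abel summation, the partial sums of $\omega_n(|\Delta^2\vt_n|-c)$ are bounded below as well. Since $\omega_n\to0$ and $\sum\omega_n=\infty$, condition \eqref{OSC} follows.
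\end{proof}

\begin{remark}\label{SCOPE}
In Theorem \ref{MAIN} the step sizes pass the test \eqref{STEP} at every iteration, but $\delta_n\|T\|\to2$. The negative statements of Corollary \ref{COR} thus concern the self-adaptive method, which is the method of \cite[Theorem 4.6]{IRST}. If one also requires $\hat\delta\mathsf L\le\bar r$, then Theorems \ref{QV}, \ref{SUB} and \ref{PER} still apply, but we do not claim that the critical size remains $\sqrt{\sigma_n}$.
\end{remark}

\section{Conclusion and future research}\label{Se6}
\noindent The monotonicity assumption in \cite[Theorem 4.6]{IRST} can be deleted when $S$ is a convex subdifferential. For a general maximal monotone operator it can be replaced by finite quadratic variation, and the exponent $2$ is optimal. Beyond that point the admissible inertia depends on the anchoring coefficients: for nonincreasing $\{\sigma_n\}$, the largest admissible alternation has order $\sqrt{\sigma_n}$.

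Three questions remain. The constants $\sqrt\gamma/3$ and $C_0\bar r^{-4}$ in Corollary \ref{COR}(i) do not match. Condition \eqref{QVC} involves first differences and \eqref{OSC} involves second differences, so some slowly oscillating sequences are covered by neither. Finally, we do not know whether Theorem \ref{MAIN} holds in a space of fixed finite dimension.

\end{document}
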